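# ALIGNING DONORS UNDER LOSSLESS NONLINEAR BATCH EFFECTS: A SHARP DESIGN THRESHOLD FOR GENERIC POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-cell studies link donors through conditions that several of them share. If batch effects are shifts, any connected pattern of sharing removes them. We determine which patterns suffice when each donor has an unknown nonlinear batch effect that loses no information about cell state. States lie on a closed $k$-dimensional manifold. Their log-density in a sample is a generic effect of the condition plus $r\ge1$ unknown donor-specific functions, weighted by known generic covariates. We consider representations whose distributions overlap across donors and from which a shared head predicts the condition optimally. We prove that all such representations recover the true state in one common frame if and only if a combinatorial quantity, the strength of the design, exceeds $k+r$. Above $2k+r$, with uniform overlap, the squared error is comparable to the excess loss. When donors have no biology of their own and encoders are smooth and invertible, matching distributions within conditions succeeds above strength $k$. This value is sharp for matchings on open regions of the state space. Some designs identify the alignment of all donors although they identify that of no proper subset from its own data.

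## 1 INTRODUCTION

A representation of cells is useful in a population study when a point in it means the same cell state in every donor. Anonymous (2027) showed that contrastive learning within donors does not guarantee this, because each donor keeps its own coordinate system. Their method, MINUET, predicts donor-centered principal components with a shared head and matches donors within covariate groups. Their theorem identifies a linear function of that target, up to one shift for each connected component of the donor graph. If batch effects are nonlinear, however, the target is itself misaligned. This paper asks when shared covariates align the true cell states without any such target.

Connectivity is no longer the answer. Two donors that share one group have only one distribution to match, and many nonlinear maps match it. Donors also differ in cell-state composition and in their response to a condition, and these differences must be kept. A panel of control conditions measured in every donor can supply enough constraints. Many studies have no such panel, and their constraints are spread over long cycles of donors.

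We show that one number decides the question. Split the donors into blocks, count the links that shared groups create between blocks, and divide by the number of blocks minus one. The smallest such ratio is the *strength* $\sigma$ of the design, and connectivity is the condition $\sigma\ge1$. Suppose that batch effects are lossless, group effects are generic, and each donor has $r$ unknown biological profiles over a $k$-dimensional state space. Then an optimal shared head on an overlapping representation forces alignment exactly when $\sigma>k+r$ (Theorem 3.1). The positive half allows encoders of any dimension, with no continuity or invertibility.

We also give an error bound (Theorem 3.2) and treat exact conditional invariance with smooth encoders (Theorem 3.3). For the latter, our converse is local in part of its range. All results concern population distributions.

## 2 RELATED WORK

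**Designs for batch correction.** Song et al. (2020) proved that reference-panel and chain designs separate batch effects from biology in a parametric count model. McCarter (2026) merges batches one at a time, with affine maps, along a graph of shared cell types. Anonymous (2027) bounds the error of donor shifts through a spectral gap. These works restrict the batch effect to a finite-dimensional family and rely on connectivity. Shavit (2026) uses two disjoint spanning trees to calibrate scalar affine charts from matched anchors. Our batch effects have no parametric form, and no cells are matched.

**Aligning two domains.** Zhang et al. (2013) and Gulrajani & Hashimoto (2022) study location-scale and linear distortions. Shrestha & Fu (2024) identify a nonlinear map between two domains that share sufficiently diverse conditional distributions. Xi et al. (2024) match two modalities by the posterior of a shared perturbation label, and show that it cannot be injective with too few perturbations. Our head predicts the same kind of posterior. Both arguments need the two domains to share many labels. Our criterion covers every design, including those in which no two donors share more than one.

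**Rigidity.** Strength was studied for graphs by Cunningham (1985). Partition counts of this type govern the rigidity of bodies joined by bars (Tay, 1984; Connelly et al., 2013). We use the picture theorem of Whiteley (1989), and we adapt a degree argument of Hendrickson (1992). Counting Taylor coefficients is a standard way to show that a generic overdetermined system has no solutions (see Gromov, 1986). Our contribution is to reduce the alignment of distributions to these counts, in both directions and far from the true solution.

## 3 FROM SHARED COVARIATES TO SHARED CELL STATES

A cell has a donor $D\in\mathcal D$, a covariate group $C\in\mathcal C$, a state $S$ and a measurement $X$. Groups may be perturbations, tissues or time points. The *design* is the finite set $E$ of pairs $(d,c)$ that have positive probability, called *samples*. Every donor and group occurs in some sample, and $n=|\mathcal D|\ge2$. Section A contains all proofs.

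**Donors differ in biology and in measurement.** States lie on a compact connected analytic submanifold $\mathcal M$ of a Euclidean space, with dimension $k\ge1$ and no boundary, such as a sphere. With respect to its volume $ds$, the state density in sample $(d,c)$ is

$$P(s\mid d,c)\ \propto\ \exp\big(\ell_c(s)+\langle a_c,b_d(s)\rangle\big).\tag{1}$$

The group effects $\ell_c$ are smooth and unknown. The donor profiles $b_d:\mathcal M\to\mathbb R^r$ are arbitrary unknown Lipschitz functions. The vectors $a_c\in\mathbb R^r$ are known and have first coordinate 1. Thus $r=1$ gives each donor its own composition. Each further coordinate gives it its own response to a recorded covariate, such as dose.

The measurement is drawn from an unknown law that depends only on $(S,D)$. It is *lossless*: $S$ is a measurable function of $(X,D)$. This allows any invertible distortion of each donor, together with donor-specific nuisance variation. It is also the form in which contrastive learning recovers shared content, under the assumptions of von Kügelgen et al. (2021) and Daunhawer et al. (2023), when run separately in each donor.

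To define *generic*, fix any smooth $\ell_c^0$ and put $\ell_c=\ell_c^0+\theta_c$. Here the $\theta_c$ are polynomials of degree at most $N$, where $N$ is any sufficiently large integer, given $k$ and the design. A statement holds generically if it holds for almost every value of the free coordinates of the $a_c$, and then for almost every coefficient vector $\theta$. The exceptional sets below do not depend on the donor profiles, the batch effects or the sample proportions.

**A shared head predicts the group.** A *representation* $Z$ is a measurable, possibly randomized, function of $(X,D)$ with values in a standard Borel space. A *head* predicts the group among those sampled in the donor:

$$Q(c\mid z,d)\ \propto\ \exp\big(L_c(z)+\langle a_c,B_d(z)\rangle+\alpha_{dc}\big).\tag{2}$$

Here $L_c$ and $B_d$ are measurable, and the $\alpha_{dc}$ are constants. For $r=1$ the middle term cancels, leaving one classifier with donor-specific intercepts. The *excess loss* is

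$$\varepsilon^2=\mathbb E[-\log Q(C\mid Z,D)]-H(C\mid X,D).$$

Sharing a head has no force if donors occupy disjoint regions. We call $Z$ *overlapping* if $\Pr(D=d\mid Z)>0$ almost surely for every $d$, and *$\eta$-overlapping* if these probabilities are at least $\eta>0$. The true state is $\eta$-overlapping for some $\eta$ and has a head with $\varepsilon=0$.

We call $Z$ *aligned* if $S=\psi(Z)$ almost surely, for a single map $\psi$ that does not see the donor. Equivalently, $\operatorname{err}(Z)=\mathbb E\|S-\mathbb E[S\mid Z]\|^2$ vanishes.

**The strength of the design decides alignment.** For a partition $\mathcal P$ of the donors, let $m_c(\mathcal P)$ be the number of blocks in which group $c$ is sampled. Define

$$e(\mathcal P)=\sum_c\big(m_c(\mathcal P)-1\big),\qquad \sigma=\min_{|\mathcal P|\ge2}\frac{e(\mathcal P)}{|\mathcal P|-1}.\tag{3}$$

**Theorem 3.1 (Identification).** *Assume model (1) with $r\ge1$ and lossless measurements. Generically, the following hold.*

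*(a) If $\sigma>k+r$, every overlapping representation that has a head with $\varepsilon=0$ is aligned. Moreover, modulo the subspace $\{(\langle a_c,t\rangle)_c:t\in\mathbb R^r\}$, the logits $L(Z)$ equal $\ell(S)$ plus a constant. This function of $S$ is one-to-one outside a null set.*

*(b) If $\sigma\le k+r$, some overlapping representation with $\varepsilon=0$ determines $S$ within each donor but is not aligned. If $\sigma<k+r$, it can be taken to be $h_D(S)$ for diffeomorphisms $h_d$ of $\mathcal M$. At equality our example is randomized.*

At each point of the representation, a block of donors has $k$ unknown state coordinates and $r$ unknown profile values. One block fixes the frame, and the groups impose $e(\mathcal P)$ equations. The theorem requires a surplus of equations for every partition. In case (a), the reduced logits give a common coordinate that is free of batch effects. Its distribution in each sample retains every biological difference between donors.

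**Stronger designs give a linear error bound.** Write $\varepsilon^2(Z)$ for the infimum of the excess loss over heads.

**Theorem 3.2 (Stability).** *Under the assumptions of Theorem 3.1, generically, the following hold for every $\eta>0$, uniformly over $\eta$-overlapping representations. If $\sigma>k+r$, then $\operatorname{err}(Z)\to0$ as $\varepsilon(Z)\to0$. If $\sigma>2k+r$, then*

$$\varepsilon^2(Z)\ \lesssim\ \operatorname{err}(Z)\ \lesssim\ \varepsilon^2(Z),$$

*with constants that depend only on $\eta$ and the population model.*

**Exact invariance and smooth encoders save one unit.** Now let $r=0$, so that group $c$ has the same state distribution $\mu_c\propto e^{\ell_c}ds$ in all donors. It is then natural to require that $Z$ be independent of $D$ given $C$. A *smooth matching* consists of a nonempty open set $U\subset\mathbb R^k$ and smooth embeddings $\phi_d:U\to\mathcal M$ such that

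$$\phi_d^*\mu_c=\phi_{d'}^*\mu_c\quad\text{whenever }(d,c),(d',c)\in E.\tag{4}$$

Here $\phi_d$ decodes a region of the representation in donor $d$, and $\phi_d^*$ pulls back a measure. The matching is *correct* if all the $\phi_d$ coincide.

**Theorem 3.3 (Conditional invariance).** *Let $r=0$. Generically, the following hold.*

*(a) If $\sigma>k$, every smooth matching is correct. In particular, if the $h_d$ are diffeomorphisms of $\mathcal M$ and $h_D(S)$ is independent of $D$ given $C$, then all the $h_d$ coincide.*

*(b) If $\sigma\le k$ and the $\ell_c^0$ are analytic, an incorrect smooth matching exists.*

*(c) If $\sigma\le(k+1)/2$, there are diffeomorphisms $h_d$ of $\mathcal M$, not all equal, for which $h_D(S)$ is independent of $D$ given $C$.*

The saving comes from the Jacobian determinant of $\phi_d$. An unknown composition absorbs it. Without one, it supplies a differential equation for each donor.

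## 4 CONSEQUENCES FOR STUDY DESIGN

Let $p=k+r$, and call a design *sufficient* if $\sigma>p$. If $f(B)$ counts the groups sampled in a set $B$ of donors, then $e(\mathcal P)=\sum_{B\in\mathcal P}f(B)-f(\mathcal D)$. Since $f$ is submodular, $\sigma$ is computable in polynomial time (Narayanan, 1991).

**Proposition 4.1 (Sufficient designs).**

*(a) A sufficient design has $|E|-|\mathcal C|\ge p(n-1)+1$. For every $n$, some sufficient design attains this bound, and its restriction to any proper subset of at least two donors is insufficient.*

*(b) Assigning one group to each edge of a $2p$-edge-connected graph on the donors gives a sufficient design.*

*(c) Adding a query donor to a sufficient design leaves it sufficient if and only if the query shares at least $p+1$ groups with the reference donors, taken together.*

*(d) Suppose that the design is connected, each donor has at least $\delta$ groups, and each group has at most $g$ donors. Let $\lambda$ be the spectral gap of the walk that picks a uniform group of the current donor and then a uniform donor of that group. Then $\sigma\ge2\lambda\delta/g$.*

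By (a), a method that merges donors one at a time may begin with an unidentified problem, although the joint problem is identified. By (b), two donors never need to share more than one group. For equal sample sizes, $\lambda$ is the gap used by Anonymous (2027). It cannot decide sufficiency alone: $j$ groups shared by all donors give $\lambda=1$ and $\sigma=j$. A covariate that is constant within donors gives $\sigma\le1$, which is never sufficient.

## 5 DISCUSSION

Within one covariate group, a donor's biology cannot be told apart from its batch effect. Across several groups they act differently: the batch effect moves all of the donor's samples together, while the biology reweights them. The strength measures how many such unknown functions a study can determine.

Our results need lossless measurements, positive state densities and generic effects. They provide no efficient training algorithm. Two mathematical questions remain open. We give no error rate for $k+r<\sigma\le2k+r$. For $r=0$ and $(k+1)/2<\sigma\le k$, we construct incorrect matchings only on an open region, and we do not know which designs admit global ones.

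## A PROOFS

We use Sard's theorem, parametric transversality and degree modulo two as in Guillemin & Pollack (1974). We fix countably many analytic charts whose domains form a base for $\mathcal M$ and in which $ds$ is Lebesgue measure. Such charts are obtained by integrating the volume density along one coordinate. Gradients are taken in these charts. We also fix a point $s_0\in\mathcal M$.

To *merge* a set of donors is to replace it by one donor sampled in all of their groups. A partition of a merged design has the same value of $e$ as the corresponding partition of the original design.

### A.1 LINEAR CONSTRAINTS AND GENERIC POSITION

For vectors $\xi_c\in\mathbb R^p$ with first coordinate 1, define

$$A_\xi(y,u)=\big(\langle\xi_c,y_d\rangle+u_c\big)_{(d,c)\in E},\qquad y\in(\mathbb R^p)^{\mathcal D},\ u\in\mathbb R^{\mathcal C}.$$

Call $y$ a *flex* of $\xi$ if, for each $c$, the value $\langle\xi_c,y_d\rangle$ is the same for all donors of $c$. The flexes form a space isomorphic to $\ker A_\xi$, and they include the constant $y$.

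The picture theorem (Whiteley, 1989) states the following. For $\xi$ outside a proper algebraic set, $A_\xi$ is onto if and only if every nonempty $E'\subset E$, with donors $\mathcal D'$ and groups $\mathcal C'$, satisfies $|E'|\le|\mathcal C'|+p(|\mathcal D'|-1)$. We need the resulting rank formula.

**Lemma A.1 (Dimension of the flexes).** *For every $p\ge1$ and every $\xi$ outside a proper algebraic set, the flexes have dimension $\max_{\mathcal P}\{p|\mathcal P|-e(\mathcal P)\}$, where the one-block partition is allowed. In particular, all flexes are constant if $\sigma\ge p$.*

*Proof.* A vector that is constant on the blocks of $\mathcal P$ has $p|\mathcal P|$ coordinates and must satisfy $e(\mathcal P)$ equations. This gives the lower bound.

For the upper bound we induct on the number of donors. For a nonempty set $I$ of donors, let $e[I]$ be its number of samples minus its number of groups. Deleting a sample lowers this quantity by zero or one. If $e[I]\le p(|I|-1)$ for every $I$, then $A_\xi$ is onto by the picture theorem. The dimension is then $pn-e[\mathcal D]$, the value of the partition into singletons.

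Otherwise take a minimal $I$ with $e[I]>p(|I|-1)$. Delete samples from the design on $I$ until equality holds. The previous case applies to what remains and shows that its flexes are constant. Hence every flex of the full design is constant on $I$. Merge $I$ and apply the induction hypothesis. □

Generically, Lemma A.1 applies to $a=(a_c)$ and to $(a_c,\nabla\ell_c(s_0))_c$. It does so simultaneously for the finitely many designs obtained by deletions and merges.

For distinct points $x=(x_1,\dots,x_m)$, let $j(x)$ list the Taylor coefficients, up to order $J$, of every $\ell_c$ at every $x_i$.

**Lemma A.2 (Generic position).** *Fix $m$, $J$, a product of charts, and a semialgebraic set $\Sigma$ of codimension at least $\nu$. For $N$ large and almost every $\theta$, the set $\{x:j(x)\in\Sigma\}$ is a finite union of submanifolds of dimension at most $km-\nu$. It is empty if $\nu>km$.*

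*Proof.* By Hermite interpolation, $\theta\mapsto j(x)$ is onto for each $x$ once $N\ge m(J+1)$. So $(\theta,x)\mapsto j(x)$ is a submersion. Split $\Sigma$ into finitely many smooth submanifolds and apply parametric transversality to each. □

### A.2 FROM REPRESENTATIONS TO CONFIGURATIONS

In Sections A.2–A.5 we assume $r\ge1$. Let $\mathcal N\subset\mathbb R^E$ be the range of $A_a$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. For a configuration $x=(x_d)\in\mathcal M^n$, define

$$R(x)=\Pi\big(\ell_c(x_d)\big)_{(d,c)\in E}.$$

The map $R$ vanishes on the diagonal, where all the $x_d$ agree. Write $\operatorname{diam}(x)=\max_{d,d'}\|x_d-x_{d'}\|$.

**Lemma A.3 (Coupling).** *Every overlapping representation, with any head, gives a probability measure $\gamma$ on $\mathcal M^n$ with absolutely continuous marginals and a vector $\beta\in\mathcal N^\perp$ such that:*

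*(i) $\operatorname{err}(Z)\le2\,\mathbb E_\gamma\operatorname{diam}^2$.*

*(ii) If $\varepsilon=0$, then $R=\beta$ holds $\gamma$-almost surely.*

*(iii) Under $\eta$-overlap, the marginal densities lie between two positive constants, and $\mathbb E_\gamma\min\{1,\|R-\beta\|^2\}\lesssim\varepsilon^2$. The constants depend only on $\eta$ and the population model.*

*Proof.* Draw $Z$ from its marginal law. Given $Z$, draw the $x_d$ independently, each from the law of $S$ given $Z$ and $D=d$. Overlap makes these laws well defined. With respect to the law of $(Z,S)$ given $D=d$, the law of $(Z,x_d)$ has density

$$\Pr(D=d)/\Pr(D=d\mid Z).\tag{5}$$

The state densities (1) are bounded above and below, so the claims about marginals follow.

Given $Z$, the law of $S$ is a mixture of the laws of the $x_d$. Let $x_1'$ be a conditionally independent copy of $x_1$. The conditional variance of $S$ is at most $\max_d\mathbb E[\|x_d-x_1'\|^2\mid Z]$. For $d\ne1$ this term equals $\mathbb E[\|x_d-x_1\|^2\mid Z]$. For $d=1$ it is twice the conditional variance of $x_1$, hence at most $2\mathbb E[\|x_1-x_2\|^2\mid Z]$. This proves (i).

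The measurement is lossless, and $(X,Z)$ is independent of $C$ given $(S,D)$. Therefore

$$\varepsilon^2=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid S,D)\,\|\,Q(\cdot\mid Z,D)\big).$$

By Bayes' rule, there are constants $\alpha^*_{dc}$ with

$$P(c\mid s,d)\propto\exp\big(\ell_c(s)+\langle a_c,b_d(s)\rangle+\alpha^*_{dc}\big).\tag{6}$$

Put $w_{dc}=\log P(c\mid x_d,d)-\log Q(c\mid Z,d)$. Since $a_c$ has first coordinate 1, the normalizers can be absorbed into vectors $t_d$:

$$w_{dc}=\ell_c(x_d)-L_c(Z)+\langle a_c,t_d\rangle+\alpha^*_{dc}-\alpha_{dc}.\tag{7}$$

Hence $\Pi w=R(x)-\beta$ with $\beta=\Pi(\alpha-\alpha^*)$. If $\varepsilon=0$, then $w=0$ almost surely by (5). This proves (ii).

The probabilities (6) are bounded below. Pinsker's inequality therefore gives $\min\{1,\|\log P-\log Q\|^2\}\lesssim\mathrm{KL}(P\|Q)$. Summing over donors and using (5) proves (iii). □

### A.3 IDENTIFICATION ABOVE THE THRESHOLD

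For a partition $\mathcal P$ with $m$ blocks, let $\mathcal M_{\mathcal P}$ be the set of configurations in which $x_d=x_{d'}$ exactly when $d$ and $d'$ share a block. We identify it with the $m$-tuples of distinct points. Let $W_{\mathcal P}\subset\mathbb R^E$ consist of the vectors whose entry $(d,c)$ depends only on $c$ and the block of $d$. Put $\rho(\mathcal P)=\dim\Pi W_{\mathcal P}$. On $\mathcal M_{\mathcal P}$, the map $R$ is a linear function, of rank $\rho(\mathcal P)$, of the values $\ell_c(x_i)$.

**Lemma A.4 (Number of equations).** *For generic $a$,*

$$\rho(\mathcal P)\ge\min_{\mathcal P'\text{ refining }\mathcal P}\big\{e(\mathcal P')-r(|\mathcal P'|-1)\big\}.$$

*Proof.* We have $\dim W_{\mathcal P}=|\mathcal C|+e(\mathcal P)$. The vector $A_a(t,u)$ lies in $W_{\mathcal P}$ exactly when $t$ restricts to a flex of $a$ on each block. For a refinement $\mathcal P'$, the values of $e$ within the blocks add up to $e(\mathcal P')-e(\mathcal P)$. Applying Lemma A.1 to each block, these pairs $(t,u)$ form a space of dimension

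$$|\mathcal C|+e(\mathcal P)+\max_{\mathcal P'}\{r|\mathcal P'|-e(\mathcal P')\}.$$

This space contains $\ker A_a$, which has dimension at least $r$. So $\dim(W_{\mathcal P}\cap\mathcal N)$ is at most the displayed number minus $r$. Subtract from $\dim W_{\mathcal P}$. □

The head chooses $\beta$, so the next lemma must hold for all level sets at once.

**Lemma A.5 (Thin level sets).** *Let $\mathcal P$ have $m\ge2$ blocks and $\rho(\mathcal P)>k(m-1)$. Generically, for every $\beta$, every finite measure $\gamma$ on $\{R=\beta\}$ with absolutely continuous marginals satisfies $\gamma(\mathcal M_{\mathcal P})=0$.*

*Proof.* Suppose not. Let $V\subset\mathcal M_{\mathcal P}$ be a smooth submanifold of least dimension with $\gamma(V)>0$.

Consider a zero of $(R-\beta)|_V$ of finite order. In a chart of $V$, some partial derivative of some component, possibly of order zero, vanishes there and has nonzero gradient. Such zeros thus lie on countably many hypersurfaces of $V$, which are $\gamma$-null by minimality. The critical values of each projection $x\mapsto x_i$ on $V$ are null by Sard's theorem, so its critical points are also $\gamma$-null.

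Hence at some $x\in V$, the map $(R-\beta)|_V$ vanishes to infinite order and all $m$ projections are submersions. Choose a $k$-dimensional subspace of $T_xV$ that is complementary to all their kernels, and a submanifold of $V$ tangent to it. Near $x$, this submanifold has the form $(z,\phi_2(z),\dots,\phi_m(z))$ with local diffeomorphisms $\phi_i$. All Taylor coefficients of positive order of

$$z\mapsto R\big(z,\phi_2(z),\dots,\phi_m(z)\big)$$

vanish at $x_1$.

Let $T_J=\binom{J+k}{k}-1$ be the number of monomials of degrees $1,\dots,J$. The $\phi_i$ have $k(m-1)T_J$ coefficients of these degrees. Fix them. Composition with $\phi_i$ is a linear bijection on Taylor polynomials of order $J$. So the vanishing imposes $\rho(\mathcal P)T_J$ independent linear conditions on $j(x)$.

As the coefficients of the $\phi_i$ vary, the solutions sweep out a semialgebraic set of codimension at least

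$$\big(\rho(\mathcal P)-k(m-1)\big)T_J\ge T_J.$$

This set does not depend on $\beta$ or $\gamma$. For $T_J>kn$, Lemma A.2 shows that $j(x)$ generically never lies in it, a contradiction. □

*Proof of Theorem 3.1(a).* If $\sigma>k+r$, Lemma A.4 gives $\rho(\mathcal P)>k(|\mathcal P|-1)$ whenever $|\mathcal P|\ge2$. By Lemmas A.3 and A.5, $\gamma$ lives on the diagonal. Hence $\operatorname{err}(Z)=0$ and $S=\psi(Z)$.

For almost every $z$, (7) holds with $w=0$ and all $x_d=\psi(z)$. Subtract these equations at two values of $z$. The difference of the two vectors $t$ is a flex of $a$, so it is constant by Lemma A.1. This proves the formula for the logits.

Finally, $|\mathcal C|\ge\sigma>k+r$. So $\ell(s)\equiv\ell(s')$ modulo the stated subspace imposes at least $k+1$ conditions. By Lemma A.2, the pairs $s\ne s'$ that satisfy them have dimension at most $k-1$, and they project to a null set. □

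### A.4 MISALIGNED OPTIMA AT AND BELOW THE THRESHOLD

*Proof of Theorem 3.1(b).*

**From measures to representations.** Let $\gamma$ be a probability measure on $\{R=0\}$ whose marginals are equivalent to $ds$. Given $(S,D)=(s,d)$, draw $Z\in\mathcal M^n$ from $\gamma$ conditioned on $Z_d=s$. This is a representation because the measurement is lossless, and $S=Z_D$. Its law in every donor is equivalent to $\gamma$, so it is overlapping.

On $\{R=0\}$ we can write $\ell_c(z_d)=u_c(z)+\langle a_c,t_d(z)\rangle$ with measurable $u$ and $t$. The head $L=u$, $B_d(z)=t_d(z)+b_d(z_d)$, $\alpha=\alpha^*$ reproduces (6), so $\varepsilon=0$. If $Z$ were aligned, then $z_d=\psi(z)$ would hold $\gamma$-almost surely for every $d$. It therefore suffices to find such a $\gamma$ with mass off the diagonal.

**Merging.** Let $p=k+r$. Among partitions with at least two blocks, maximize $p|\mathcal P|-e(\mathcal P)$, and take a maximizer with the fewest blocks, say $m$. The maximum is at least $p$, with equality exactly when $\sigma=p$. Merge each block. A zero of $R$ for the merged design gives a zero for the original design by repeating coordinates, so we work with the merged design.

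Let $\xi_c=(a_c,\nabla\ell_c(s_0))$. By Lemma A.1 the flexes of $\xi$ have dimension $pm-e(\mathcal P)$. Hence $A_\xi$ is onto. It remains onto when restricted to $y_1=0$, because a constant $y$ can be absorbed into $u$.

**The case $\sigma<p$.** Write $y_i=(t_i,v_i)\in\mathbb R^r\times\mathbb R^k$. The flexes with $y_1=0$ have dimension $\max_{\mathcal Q}\{p(|\mathcal Q|-1)-e(\mathcal Q)\}>0$. Those that also have $v=0$ are flexes of $a$. Their dimension is the same maximum with $r$ in place of $p$, which is strictly smaller. So some flex has $y_1=0$ and $v\ne0$.

Consider the equations

$$\ell_c(x_i)+\langle a_c,t_i\rangle+u_c=0,\qquad x_1=s,\quad t_1=0,$$

with parameter $s$ near $s_0$. They have the solution $x_i=s$, $t=0$, $u=-\ell(s)$. At $s_0$ their derivative in the unknowns is the restriction of $A_\xi$, which is onto. The implicit function theorem gives smooth solutions $x(s,\tau)$ with $x_i(s,0)=s$ and $\partial_\tau x(s_0,0)=v$.

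Take a bump function $\chi$ supported near $s_0$ with $\chi(s_0)=1$. Put $\phi_i(s)=x_i(s,\tau\chi(s))$, extended by the identity. For small $\tau\ne0$ these are diffeomorphisms, they are not all equal, and $R(\phi(s))=0$ for all $s$. Let $\gamma$ be the image of normalized volume under $\phi$. The resulting representation is a relabeling of $\phi_D^{-1}(S)$.

**The case $\sigma=p$.** Now $|E|-|\mathcal C|=p(m-1)$ in the merged design, and the flexes of both $\xi$ and $a$ are constant. Hence $\dim\mathcal N^\perp=k(m-1)$.

Let $\Delta_i(x)$ be the Jacobian determinant of $R$ with respect to the $m-1$ points other than $x_i$. It is a polynomial in the gradients $\nabla\ell_c(x_j)$. It is nonzero at $(s_0,\dots,s_0)$, because a kernel vector would extend to a nonconstant flex of $\xi$. In particular, it is not the zero polynomial.

Two kinds of zeros of $R$ are negligible.

- Among configurations of distinct points, $R=0$ imposes $k(m-1)$ conditions on values, and $\Delta_i=0$ imposes one more on gradients. By Lemma A.2, their common solutions have dimension at most $k-1$.
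- Let $2\le|\mathcal Q|<m$. By our choice of $m$, every refinement $\mathcal Q'$ other than the singletons has $e(\mathcal Q')>p(|\mathcal Q'|-1)$. The singletons contribute $k(m-1)$ to the minimum in Lemma A.4. Hence $\rho(\mathcal Q)>k(|\mathcal Q|-1)$, and the zeros in $\mathcal M_{\mathcal Q}$ also have dimension at most $k-1$.

The first coordinates of all these zeros form a null set. Choose $s$ outside it, close enough to $s_0$ that $\Delta_1(s,\dots,s)\ne0$.

The map $R(s,\cdot):\mathcal M^{m-1}\to\mathbb R^{k(m-1)}$ has compact image, so its degree modulo two is zero. It has a nondegenerate zero on the diagonal, so it must have another zero $x$. By the choice of $s$, the points of $x$ are distinct and every $\Delta_i(x)\ne0$.

Near $x$, the set $\{R=0\}$ is therefore a $k$-manifold on which every projection is a diffeomorphism onto its image. Put a smooth probability measure on it, and average this with normalized volume on the diagonal. The result is the required $\gamma$. □

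### A.5 STABILITY

*Proof of Theorem 3.2.*

**Consistency.** Let $\sigma>k+r$. Take $\eta$-overlapping representations and heads with $\varepsilon\to0$, and their pairs $(\gamma,\beta)$ from Lemma A.3. Since $R$ is bounded, the vectors $\beta$ are eventually bounded. Any weak subsequential limit of $(\gamma,\beta)$ has bounded marginal densities and satisfies $R=\beta$ almost surely. By Lemma A.5 the limit measure lives on the diagonal, so the limit of $\beta$ is zero. Thus $\operatorname{err}(Z)\to0$ and $\beta\to0$.

From now on let $\sigma>2k+r$. Deleting a group lowers each $e(\mathcal P)$ by at most $|\mathcal P|-1$. So the strength still exceeds $k+r$ after any $k$ groups are deleted. For $g\in(\mathbb R^k)^{\mathcal C}$, define

$$G_g\,v=\Pi\big(\langle g_c,v_d\rangle\big)_{(d,c)\in E},\qquad v_1=0.$$

Write $G_s$ when $g=\nabla\ell(s)$.

**Every $G_s$ is injective.** Let $\Sigma$ be the algebraic set of $g$ for which $(a_c,g_c)_c$ has a nonconstant flex. By Lemma A.1, for any $k$ groups there is a nonzero polynomial that vanishes on $\Sigma$ and does not involve their $g_c$.

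Suppose $\Sigma$ had a smooth piece of codimension at most $k$. After dropping at most $k$ suitable scalar coordinates, its projection would contain an open set. These coordinates belong to at most $k$ groups, which contradicts the existence of the polynomial. So $\Sigma$ has codimension at least $k+1$. By Lemma A.2, $\nabla\ell(s)\notin\Sigma$ for every $s$, and hence $G_s$ is injective.

**The residual controls the diameter.** For $m=|\mathcal P|\ge2$, Lemma A.4 gives $\rho(\mathcal P)>2k(m-1)\ge km$. By Lemma A.2, $R$ has no zero off the diagonal. Injectivity of $G_s$, Taylor's formula and compactness now give

$$\operatorname{diam}(x)\lesssim\min\{1,\|R(x)\|\},\qquad \operatorname{dist}\big(R(x),\operatorname{ran}G_{x_1}\big)\lesssim\operatorname{diam}(x)^2.\tag{8}$$

**No intercept lies in every range.** Fix $\beta\in\mathcal N^\perp\setminus\{0\}$. We claim that the semialgebraic set $\{g:\beta\in\operatorname{ran}G_g\}$ is null. Otherwise it contains an open box on which all flexes remain constant after any one group is deleted. On this box, write

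$$\beta_{dc}=\langle g_c,v_d\rangle+\langle a_c,t_d\rangle+u_c,\qquad (t_1,v_1)=0.$$

The equations of the groups other than $c$ determine $(t,v)$, so $(t,v)$ does not depend on $g_c$. Varying $g_c$ shows that all donors of $c$ have the same $v_d$. The design is connected, so $v=0$ and $\beta\in\mathcal N$. This contradiction proves the claim.

For large $N$, the gradients at $|E|$ fixed distinct points are a surjective affine function of $\theta$. By the claim and Fubini's theorem, each point almost surely lowers the dimension of the intersection of the ranges, until it is zero. Thus $\bigcap_s\operatorname{ran}G_s=\{0\}$. The ranges vary continuously with $s$, so

$$\int\operatorname{dist}(\beta,\operatorname{ran}G_s)^2\,ds\gtrsim\|\beta\|^2\qquad\text{for all }\beta\in\mathcal N^\perp.\tag{9}$$

**Upper bound.** Fix a head. The error is bounded, so we may assume that $\varepsilon$ is small. By consistency, $\|\beta\|$ is then small. For a constant $K$ and every $x$,

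$$\min\{1,\|R(x)-\beta\|\}\ge\operatorname{dist}(\beta,\operatorname{ran}G_{x_1})-K\|\beta\|^2.$$

This is immediate if $\|R(x)-\beta\|\ge\|\beta\|$. Otherwise $\|R(x)\|\le2\|\beta\|$, and it follows from (8).

Take norms in $L^2(\gamma)$. Lemma A.3(iii) and (9) give $\|\beta\|\lesssim\varepsilon+\|\beta\|^2$, and hence $\|\beta\|\lesssim\varepsilon$. By (8) and Lemma A.3,

$$\operatorname{err}(Z)\lesssim\mathbb E_\gamma\min\{1,\|R-\beta\|^2\}+\|\beta\|^2\lesssim\varepsilon^2.$$

Now take the infimum over heads.

**Lower bound.** Extend $\ell_c$ and $b_d$ to Lipschitz functions on the ambient space, and use the head (6) evaluated at $\mathbb E[S\mid Z]$. The divergence between two softmax distributions is at most the squared distance between their logits. Hence $\varepsilon^2(Z)\lesssim\operatorname{err}(Z)$. □

### A.6 EXACT CONDITIONAL INVARIANCE

In our charts, (4) says that for each $c$ the function

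$$\ell_c\circ\phi_d+\log|\det\nabla\phi_d|\tag{10}$$

is the same for all donors of $c$.

*Proof of Theorem 3.3(a).* Take an incorrect matching and a point of $U$ at which the number $m\ge2$ of distinct values $\phi_d(z)$ is largest. Near this point, the partition $\mathcal P$ of donors by equal values is constant. Index the maps by blocks, and reparametrize so that $\phi_1$ is the identity.

Fix the $k(m-1)T_{J+1}$ Taylor coefficients of degrees $1,\dots,J+1$ of the other maps. The coefficients of degrees $1,\dots,J$ of the logarithms in (10) are rational functions of these. Equating those degrees in (10) imposes $e(\mathcal P)T_J$ independent affine conditions on $j(x)$, where $x$ lists the $m$ points. So $j(x)$ lies in a fixed semialgebraic set of codimension at least

$$e(\mathcal P)T_J-k(m-1)T_{J+1}.$$

Since $e(\mathcal P)\ge k(m-1)+1$ and $T_{J+1}/T_J\to1$, this exceeds $kn$ for large $J$. Lemma A.2 gives a contradiction. For the last sentence of (a), take $\phi_d=h_d^{-1}$ in each chart. □

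*Proof of Theorem 3.3(b).* Merge the blocks of a partition that maximizes $k|\mathcal P|-e(\mathcal P)$ among those with $m\ge2$ blocks. The maximum is at least $k$. Use coordinates $z=(z_1,z')$ centered at $s_0$, and put $\xi_c=(1,\nabla_{z'}\ell_c(0))\in\mathbb R^k$. By Lemma A.1, $A_\xi$ is generically onto.

If some flex has $y_i\ne y_j$, add an auxiliary group shared by $i$ and $j$. Give it a linear log-density whose vector $\xi$ is not orthogonal to $y_i-y_j$. This adds two rows and one column and lowers the dimension of the kernel by one, so $A_\xi$ remains onto. Repeat until $A_\xi$ is bijective on $\{y_1=0\}$. Any solution of the enlarged system solves the original one.

Set $\phi_1(z)=z$ and $t_1=0$. For $i\ge2$, write $\phi_i=(f_i,w_i)\in\mathbb R\times\mathbb R^{k-1}$. By the implicit function theorem, the equations

$$\ell_c(\phi_i)+t_i+u_c=0,\qquad(i,c)\in E,$$

determine $t_i$, $w_i$ and $u$ as analytic functions of $(z,f)$ near $(0,0)$. When all $f_i=z_1$, they give $t_i=0$ and $w_i=z'$. To satisfy (10), it remains to solve

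$$\det\nabla\phi_i-e^{t_i}=0,\qquad i=2,\dots,m.\tag{11}$$

This is an analytic first-order system for $f$. It is satisfied by $f_i=z_1$, for which $\nabla\phi_i=I$. The quantities $\partial_1f_j$ enter only the first column of $\nabla\phi_i$, whose top entry is $\partial_1f_i$. The derivative of the determinant at $I$ is the trace. Hence the derivative of (11) with respect to $\partial_1f$ is the identity, and locally (11) reads

$$\partial_1f=F(z,f,\nabla_{z'}f)$$

with $F$ analytic. The Cauchy–Kovalevskaya theorem gives a solution near $0$ with $f_i(0,z')=\tau$, for any small $\tau\ne0$. By (11), each $\phi_i$ embeds a small neighborhood of $0$. Since $\phi_2(0)\ne\phi_1(0)$, the matching is incorrect. □

*Proof of Theorem 3.3(c).* Take a partition with $m$ blocks that attains $\sigma$. For each block, count the groups it shares with its complement. These counts sum to

$$\sum_{c:\,m_c\ge2}m_c\le2e(\mathcal P)<(k+1)m.$$

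So some block $B$ shares at most $k$ groups, say $1,\dots,q$. It suffices to find a diffeomorphism $h\ne\mathrm{id}$ that preserves $\mu_1,\dots,\mu_q$. We then use $h$ on $B$ and the identity elsewhere. The case $q=0$ is trivial.

Generically, the functions $\ell_j-\ell_1$, $2\le j\le q$, have independent gradients at $s_0$. Complete them to a smooth map $Y:\mathcal M\to\mathbb R^{k-1}$ of full rank there. By Sard's theorem, $Y$ attains a regular value. A component of that fiber is a circle. It has a product neighborhood with coordinates $(\vartheta,Y)$, in which $\mu_1=\omega\,d\vartheta\,dY$.

For a bump function $\chi$, the flow of $\chi(Y)\,\omega^{-1}\partial_\vartheta$ preserves $\mu_1$ and $Y$, and hence every $\mu_j$ with $j\le q$. Let $h$ be this flow at a small positive time. □

### A.7 SUFFICIENT DESIGNS

*Proof of Proposition 4.1.* (a) The partition into singletons gives the bound. To attain it, sample $p-1$ groups in all donors, and add one group for each edge of a cycle through the donors. For $n=2$, use two parallel edges. A partition into $m\ge2$ blocks has $e\ge(p-1)(m-1)+m=p(m-1)+1$, with equality for singletons. A proper subset $I$ contains at most $|I|-1$ edges of the cycle, so its strength is at most $p$.

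(b) At least $2p$ edges leave each block, so $e(\mathcal P)\ge p|\mathcal P|$.

(c) Let the query share $j$ groups. Separating it from the reference gives $e=j$, so $j>p$ is necessary. Conversely, placing the query in an existing block cannot lower $e$. Placing it in a new block adds one block and raises $e$ by $j$.

(d) The walk is reversible, with stationary probabilities $\pi_d\ge\delta/|E|$. Let group $c$ have $n_c$ donors, of which $n_{cB}$ lie in block $B$. Apply the Poincaré inequality to the indicator of each block and sum:

$$\lambda\delta(|\mathcal P|-1)\le\lambda|E|\sum_B\pi(B)\big(1-\pi(B)\big)\le\sum_c\Big(n_c-\sum_B\frac{n_{cB}^2}{n_c}\Big).$$

By Cauchy–Schwarz, the term of group $c$ is at most $n_c(1-1/m_c)\le g(m_c-1)/2$. Summing over groups gives $\lambda\delta(|\mathcal P|-1)\le g\,e(\mathcal P)/2$. □
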